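\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\sG}{\mathsf G}\newcommand{\sO}{\mathsf O}
\newcommand{\sF}{\mathsf F}\newcommand{\sQ}{\mathsf Q}
\newcommand{\sS}{\mathsf S}\newcommand{\sK}{\mathsf K}
\newcommand{\sL}{\mathsf L}\newcommand{\sX}{\mathsf X}
\newcommand{\sV}{\mathsf V}\newcommand{\sn}{\mathsf n}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}\newcommand{\cV}{\mathcal V}
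\newcommand{\cW}{\mathcal W}\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\Law}{Law}\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}

\title{Provable acceleration of the Nesterov sampler beyond Gaussian targets\\
and its separation from samplers with heavy-ball structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharma recently proposed an unadjusted sampler whose deterministic part is
Nesterov's recurrence, and proved that its cost grows like the square root of the
condition number $\kappa$ on Gaussian targets. We prove acceleration of the same
sampler on non-Gaussian targets. Let $\chi\in[1,\kappa]$ measure the anisotropy of
the covariance of the target. For every convex potential with Lipschitz gradient,
total variation error $\varepsilon$ is reached in
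$\sqrt\kappa\,(\varepsilon^{-1/2}+\chi^{1/10}\varepsilon^{-2/5})$ steps, up to a
polynomial in the dimension, the initial energy and $\log(\kappa/\varepsilon)$.
For strongly convex potentials with bounded $\chi$, the sampler converges in
Wasserstein distance from every initial state at rate $\kappa^{-1/2}$, up to a
polynomial in the dimension and $\log\kappa$. We also show that no heavy-ball
recurrence with additive noise has a rate better than $\mathcal O(1/\kappa)$ on
this class, even when $\chi=2$.
\end{abstract}

\section{Introduction}

Nesterov's method minimizes a smooth strongly convex function with a number of
gradient evaluations of order $\sqrt\kappa$ \citep{nesterov}. The heavy-ball method
has this rate on quadratics, but not on the whole class \citep{gtd}. In sampling,
the kinetic Langevin diffusion enjoys the analogous speed-up for convex potentials
\citep{clw}, and the difficulty is to keep it after discretization. Many unadjusted
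schemes are heavy-ball recurrences with additive noise, and they inherit the failure
of that method \citep{br1,sharma}.

\citet{sharma} introduced a sampler built on Nesterov's recurrence instead. That
paper proves an $\mathcal O(h^2)$ bias for smooth potentials and observables, a
relaxation cost of order $\kappa$ for strongly convex potentials, and a cost of
order $\sqrt\kappa$ for Gaussian targets. An acceleration guarantee for
non-Gaussian targets is left open. Since heavy-ball samplers can also be
accelerated on Gaussians, these mixing results do not yet distinguish the two
recurrences.

\paragraph{Contributions.}
The condition number can be large because the target is much thinner in some
directions than in others, or because the potential bends sharply somewhere, for
example at a smoothed constraint. We measure the first effect by a number
$\chi\le\kappa$, defined through the covariance matrix, and prove the following.
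\begin{itemize}
\item For every convex potential with Lipschitz gradient, the sampler reaches total
variation error $\varepsilon$ after
\[
\sqrt\kappa\,\bigl(\varepsilon^{-1/2}+\chi^{1/10}\varepsilon^{-2/5}\bigr)\,
\mathrm{poly}\bigl(d,E_0,\log(\kappa/\varepsilon)\bigr)
\]
gradient evaluations, where $E_0$ is the initial energy (Theorem~\ref{thm:tv}).
Whenever $\chi\le1/\varepsilon$, the powers of $\kappa$ and $\varepsilon$ are those
obtained for Gaussians from \citet[Theorem~5]{sharma}. No regularity of the Hessian
is assumed.
\item For strongly convex potentials, the sampler satisfies the uniform Wasserstein
bound considered in \citet[Theorem~6]{sharma} with rate
$\kappa^{-1/2}/\mathrm{poly}(d,\chi,\log\kappa)$. The parameters do not depend on
the initial state, and the invariant measure has second-order bias in total
variation up to logarithms (Theorem~\ref{thm:w2}).
\item Heavy-ball samplers have rate $\mathcal O(1/\kappa)$ already on the subclass
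$\chi=2$ (Theorem~\ref{thm:hb}). The two recurrences are therefore separated by a
factor $\sqrt\kappa$, up to logarithms, in each fixed dimension $d\ge2$.
\end{itemize}
The degrees of the polynomials are absolute constants. They are large and we do not
compute them, so our bounds improve the dependence on $\kappa$ but not on $d$. We do
not address whether the factor $\chi^{1/10}$ is necessary. Related results are
compared with ours after each theorem.

\paragraph{Notation and overview.}
We write $|\cdot|$ for the Euclidean norm, $\TV$ for total variation distance and
$\cW_2$ for the $2$-Wasserstein distance. Unless stated otherwise, $C$ is an
absolute constant that may change from line to line. Section~\ref{sec:2} describes
the sampler and the targets. Section~\ref{sec:3} states the acceleration results,
and Section~\ref{sec:4} treats heavy-ball samplers. The proofs for
Section~\ref{sec:3} are in Appendix~\ref{app}.

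\section{The Nesterov sampler and log-concave targets}\label{sec:2}

\subsection{Replacing the correlated noise by independent noises}

For $h,\gamma>0$, put $\eta=e^{-\gamma h}$, $\nu=1-\eta$, $\alpha=h\nu/\gamma$ and
$\theta_{0,1}=\nu/2\pm\{\eta(1-\eta^2)/2\}^{1/2}$. The sampler of \citet{sharma} is
\begin{equation}\label{eq:ns}
\begin{aligned}
Y_{n+1}&=Y_n+hV_n+\sqrt{2h/\gamma}\,\theta_0\xi_{n+1},\\
hV_{n+1}&=\eta hV_n-\alpha\{(1+\eta)\nabla U(Y_{n+1})-\eta\nabla U(Y_n)\}
+\sqrt{2h/\gamma}\,(\eta\theta_0+\theta_1)\xi_{n+1},
\end{aligned}
\end{equation}
with independent standard Gaussian vectors $\xi_n$ and a deterministic initial state
$(y_0,v_0)$. We measure positions in units of $\sqrt\alpha$, so that the gradient
becomes $G(x)=\sqrt\alpha\,\nabla U(\sqrt\alpha\,x)$. Let
\[
c=\frac{1+\eta}2-\frac\nu{4\eta},\qquad \lambda^2=\frac{2(1-c\nu)}{1+\eta},
\]
so that $c=1+\mathcal O(\nu)$ and $\lambda-\lambda^{-1}=-\nu/2+\mathcal O(\nu^2)$.
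Consider the chain
\begin{equation}\label{eq:chain}
\begin{aligned}
w_{n+1}&=\eta\{w_n-G(x_n)/\lambda\}+\sqrt{1-\eta^2}\,\xi'_{n+1},\\
x_{n+1}&=x_n-G(x_n)+\lambda w_{n+1}+\sqrt{2c}\,\xi_{n+1},
\end{aligned}
\end{equation}
in which all $\xi_n,\xi_n'$ are independent standard Gaussian vectors.

\begin{lemma}\label{lem:rep}
Let $\nu$ be smaller than an absolute constant. There is
$\varsigma\in(0,3\sqrt\nu\,]$ such that, if $x_0=y_0/\sqrt\alpha$ and
$w_0\sim\mathcal N(\bar w,\varsigma I_d)$ with
$\eta\lambda\bar w=hv_0/\sqrt\alpha+(1+\eta)G(x_0)$, then
$(\sqrt\alpha\,x_n)_{n\ge0}$ has the law of $(Y_n)_{n\ge0}$.
\end{lemma}

\begin{proof}
Both $x_n$ and $Y_n/\sqrt\alpha$ solve $x_1=x_0+hv_0/\sqrt\alpha+\varepsilon_1$ and
\[
x_{n+1}=x_n+\eta(x_n-x_{n-1})-(1+\eta)G(x_n)+\eta G(x_{n-1})+\varepsilon_{n+1},
\]
where $(\varepsilon_n)$ is centred Gaussian and uncorrelated at lags above one. In
each coordinate, the lag-one covariances agree because
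$2\theta_0\theta_1/\nu=-2c\eta$. The variances for $n\ge2$ agree because
\[
2(\theta_0^2+\theta_1^2)/\nu=2\nu+4c\eta=2c(1+\eta^2)+\lambda^2(1-\eta^2).
\]
The variances of $\varepsilon_1$ agree if
$\eta^2\lambda^2\varsigma=2\theta_0^2/\nu-2c-\lambda^2(1-\eta^2)$, and the
right-hand side is $2\sqrt\nu+\mathcal O(\nu)$.
\end{proof}

Thus the correlated noise in \eqref{eq:ns} acts as a direct diffusion of the
position. The chain \eqref{eq:chain} is a discretization of the Hessian-free
high-resolution dynamics of \citet{lzt}; see also \citet{lv}.

\subsection{Condition number and anisotropy}

\begin{assumption}\label{ass}
The potential $U$ is convex and $\nabla U$ is $L$-Lipschitz. The probability measure
$\mu\propto e^{-U}$ satisfies $m\Var_\mu(f)\le\mu(|\nabla f|^2)$ for all smooth $f$,
and $\Cov(\mu)\succeq(\chi m)^{-1}I_d$. The friction satisfies
$\sqrt m/2\le\gamma\le4\sqrt m$.
\end{assumption}

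We write $\kappa=L/m$. The Poincar\'e inequality holds if $U$ is $m$-strongly
convex. Since $L^{-1}I_d\preceq\Cov(\mu)\preceq m^{-1}I_d$, we can and do take
$1\le\chi\le\kappa$. Often $\chi$ is much smaller than $\kappa$. For example, let
$U(y)=m|y|^2/2+(L-m)\operatorname{dist}(y,\mathcal C)^2/2$ with a fixed convex body
$\mathcal C$. Then $\chi$ stays bounded as $L\to\infty$. The covariance enters our
proofs through one inequality.

\begin{lemma}\label{lem:geom}
Let $\min U=0$ and let $\bar y$ be the mean of $\mu$. Then $U\le100d$ on the ball of
radius $r_0=(\chi m)^{-1/2}/4$ about $\bar y$. Consequently,
\[
\nabla U(y)\cdot(y-\bar y)\ge U(y)+r_0|\nabla U(y)|-100d,\qquad y\in\R^d .
\]
\end{lemma}

\begin{proof}
If $y_\star$ is a minimizer, then $\mu(U)\le\mu(\nabla U\cdot(y-y_\star))=d$. Hence
the convex set $\{U\le100d\}$ has measure at least $0.99$. A log-concave law on $\R$
with variance $\sigma^2$ has density at most $1/\sigma$ and mass at least $1/e$ on
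each side of its mean \citep[Section~5]{lovasz}. For every unit vector $\mathbf e$,
the half-space $\{\mathbf e\cdot(y-\bar y)\ge r_0\}$ therefore has measure at least
$1/e-1/4>0.1$, and so it meets $\{U\le100d\}$. This proves the first claim. The
second follows from $U(y')\ge U(y)+\nabla U(y)\cdot(y'-y)$ by maximizing over $y'$
in the ball.
\end{proof}

\section{Acceleration of the Nesterov sampler}\label{sec:3}

Let $E_0=U(y_0)-\min U+|v_0|^2$. Our first result covers all targets in
Assumption~\ref{ass}.

\begin{theorem}\label{thm:tv}
There is an absolute constant $K\ge1$ with the following property. Let
Assumption~\ref{ass} hold, and let $h>0$, $n\ge1$ and $\Lambda\ge2+E_0+d\log n$. If
$n\ge\Lambda^K/(\gamma h)$, then
\begin{equation}\label{eq:tv}
\TV\bigl(\Law(Y_n),\mu\bigr)\le\Lambda^K\bigl\{Lh^2+\chi^{1/4}(Lh^2)^{5/4}\bigr\}.
\end{equation}
In particular, for $0<\varepsilon<1$ take $\Lambda=C\{E_0+d\log(2d\kappa/\varepsilon)\}$
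and $h\sqrt L=\Lambda^{-K}\min\{\varepsilon^{1/2},\varepsilon^{2/5}\chi^{-1/10}\}$.
Then the error is at most $\varepsilon$ after
\begin{equation}\label{eq:cost}
n=\lceil\Lambda^K/(\gamma h)\rceil\le
3\Lambda^{2K}\sqrt\kappa\,\bigl(\varepsilon^{-1/2}+\chi^{1/10}\varepsilon^{-2/5}\bigr)
\end{equation}
steps, each using one new gradient.
\end{theorem}

We compare \eqref{eq:cost} with bounds for other unadjusted schemes. Without a
Lipschitz Hessian, the best dependence on $\kappa$ that we know in the literature is
$\widetilde{\mathcal O}(\kappa^{5/6}d^{5/3}\varepsilon^{-2/3})$, for a randomized
midpoint method \citep{acz}. In \eqref{eq:cost} the exponent of $\kappa$ is $1/2$
for bounded $\chi$ and never exceeds $3/5$. \citet{midpoint} obtain
$\widetilde{\mathcal O}(\kappa^{5/4}d^{1/4}\varepsilon^{-1/2})$ in $\cW_2$ for a
deterministic midpoint method. \citet[Theorem~2]{br2} proves accelerated entropy
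decay for OBABO, up to an error involving the Lipschitz constant of the Hessian and
moments of the chain. Samplers that correct their discretization error have a lower
oracle complexity than \eqref{eq:cost}, for example
$\widetilde{\mathcal O}(\sqrt\kappa\,d^{1/4})$ from a warm start \citep{pbps,ygc}.
They are not linear recurrences with additive noise.

The decay in our proof comes from a discrete form of the space-time Poincar\'e
argument of \citet{aamn} and \citet{clw}; see \citet{flow} for chains with a known
invariant measure. The main work is to show that the Gibbs measure is almost
invariant when tested on functions that vary slowly along the chain
(Lemma~\ref{lem:inv}). Expansions of invariant measures, as in \citet{lms} and
\citet{sharma}, use higher derivatives of $U$. We replace those derivatives by an
estimate obtained from Bochner's identity. The factor $\chi$ appears because the
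error involves an average of the Hessian rather than its supremum. Averaged Hessian
bounds are also used by \citet{xin} for the overdamped algorithm.

In Theorem~\ref{thm:tv}, the step size depends on the initial energy. The heavy-ball
obstruction is caused by distant initial states, so a comparison requires a bound
that is uniform over them. Let $\mathscr U(m,L,\chi)$ be the class of $m$-strongly
convex potentials with $L$-Lipschitz gradient, minimizer at the origin and
$\Cov(\mu)\succeq(\chi m)^{-1}I_d$. Put $\Theta=2d\chi\log\{e+1/(\gamma h)\}$.

\begin{theorem}\label{thm:w2}
There is an absolute constant $K$ with the following property. Let
$\sqrt m/2\le\gamma\le4\sqrt m$, $0<h\sqrt L\le\Theta^{-K}$ and
$\beta=\gamma h/\Theta^K$. For every $U\in\mathscr U(m,L,\chi)$, the sampler
\eqref{eq:ns} has a unique invariant law $\Pi_U$. For all $z=(y_0,v_0)$ and $n\ge0$,
\begin{align}
\cW_2\bigl(\Law_z(Y_n,V_n),\Pi_U\bigr)&\le C_\ast e^{-\beta n}\,\cW_2(\delta_z,\Pi_U),
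\label{eq:w2}\\
\TV\bigl(\Law_z(Y_n),\mu\bigr)&\le C(1+E_0)e^{-\beta n}+\Theta^KLh^2 .\label{eq:unif}
\end{align}
Here $C_\ast$ depends on $m,L,d,\chi,h,\gamma$, but not on $U,z,n$.
\end{theorem}

The choice $h\sqrt L=\{2d\chi\log(e\kappa)\}^{-C}$ is admissible for large $C$, and
it gives
\[
\beta\ge\tfrac12\kappa^{-1/2}\{2d\chi\log(e\kappa)\}^{-2C}.
\]
For comparison, the contraction rate in \citet[Theorem~3]{sharma} is of order
$1/\kappa$. Letting $n\to\infty$ in \eqref{eq:unif} bounds the stationary bias by
$\Theta^KLh^2$. For strongly convex potentials, and up to logarithms, this extends
\citet[Theorem~2]{sharma} to bounded measurable observables and to potentials
without higher derivatives.

\section{Non-acceleration of heavy-ball samplers on nearly isotropic targets}
\label{sec:4}

The class $\mathscr U(m,L,2)$ is not closed under dilation, so
\citet[Theorem~6]{sharma} does not apply to it. We adapt the dilation argument given
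there by flattening the potential near its minimizer. Consider
\begin{equation}\label{eq:hb}
X_{n+1}=X_n+\eta(X_n-X_{n-1})-\alpha\nabla U(X_n)+\varepsilon_{n+1},
\qquad Z_n=(X_n,X_{n-1}).
\end{equation}
In this section $\alpha>0$ and $0\le\eta<1$ are arbitrary, and $(\varepsilon_n)$ is
any sequence of square-integrable random vectors. These choices may depend on
$m,L,d$, but not on $U$ or $Z_0$.

\begin{theorem}\label{thm:hb}
Let $d\ge2$ and let $\kappa$ exceed an absolute constant. Suppose that there are
$C_\ast,\beta>0$ such that, for every smooth $U\in\mathscr U(m,L,2)$, some law
$\Pi_U$ with finite second moment satisfies
$\cW_2(\Law_z(Z_n),\Pi_U)\le C_\ast e^{-\beta n}\cW_2(\delta_z,\Pi_U)$ for all $z$
and $n$. Then $\beta\le C/\kappa$.
\end{theorem}

\begin{proof}
Choose $N$ with $C_\ast e^{-\beta N}\le1/2$. The triangle inequality gives
$\cW_2(\delta_0,\Pi_U)\le2(\E_0|Z_N|^2)^{1/2}$. This is bounded uniformly in $U$,
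because $|\nabla U(x)|\le L|x|$. Hence, with $A$ independent of $U,z,n$,
\begin{equation}\label{eq:hbm}
(\E_z|X_n|^2)^{1/2}\le C_\ast e^{-\beta n}|z|+A .
\end{equation}
By \citet{gtd}, there are an $m$-strongly convex $U$ with $L$-Lipschitz gradient and
$U(0)=\min U=0$, and a noiseless trajectory $(x_n)$ of \eqref{eq:hb}, such that
$\limsup_n|x_n|^{1/n}\ge1-C/\kappa$. Let $z$ be its initial state.

For $t\ge1$ and $\rho>0$, define
\[
f_t(x)=t^2U(x/t)-m|x|^2/2,\qquad \hat f_t(x)=\min_{|a|\le\rho}f_t(x-a).
\]
Both functions are nonnegative and convex with $(L-m)$-Lipschitz gradient, since
infimal convolution with the indicator of a ball preserves these properties.
Moreover, $\nabla\hat f_t(x)=\nabla f_t(x-a)$ at a minimizing $a$. Convolve
$\hat f_t$ with a smooth probability density supported in $\{|x|\le\rho/2\}$, add
$m|x|^2/2$, and call the result $U_t$.

We have $U_t\ge m|x|^2/2$, with equality for $|x|\le\rho/2$. So if $\rho$ is large in
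terms of $m$ and $d$, then $U_t\in\mathscr U(m,L,2)$ for all $t$. Also,
$|t^{-1}\nabla U_t(tx)-\nabla U(x)|\le2L\rho/t$. Run \eqref{eq:hb} for $U_t$ from
$tz$. By induction on $n$, $X_n/t\to x_n$ in mean square as $t\to\infty$. Dividing
\eqref{eq:hbm} by $t$ gives $|x_n|\le C_\ast e^{-\beta n}|z|$, and therefore
$e^{-\beta}\ge1-C/\kappa$.
\end{proof}

\appendix
\section{Proofs of Section~\ref{sec:3}}\label{app}

We work with the chain $Z_n=(x_n,w_n)$ of \eqref{eq:chain} and keep the names $U$,
$\mu$ for the rescaled potential and target. We take $\min U=0$, place the origin at
the mean of $\mu$, and write
\[
G=\nabla U,\quad H=\nabla^2U,\quad p=w\cdot G,\quad\delta=\sqrt{\alpha L},\quad
\epsilon=\delta^2(1+\delta\sqrt\chi)^{1/2}.
\]
Then $0\preceq H\preceq\delta^2I_d$, and $\epsilon$ is at most the expression in
braces in \eqref{eq:tv}. For $\gamma h\le1$ we have
$\nu^2/32\le\alpha m\le16\nu^2$. Hence $\nu\le6\delta$, and Lemma~\ref{lem:geom}
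gives
\begin{equation}\label{eq:geom}
\nu(G\cdot x-U)\ge|G|/(16\sqrt\chi)-100\nu d .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:tv}}

We first treat potentials with bounded gradient, and remove this restriction at the
end. Let $R$ satisfy
\begin{equation}\label{eq:R}
R^2\ge C_0\{d+\log(1/\nu)\},\qquad\epsilon\le R^{-K_0},
\end{equation}
where $C_0$ and $K_0$ are sufficiently large absolute constants. Put $\ell=R^4/\nu$
and $\iota=e^{-R^2/18}$. In Lemmas~\ref{lem:diss}--\ref{lem:decay}, $U$ is smooth,
its derivatives of positive order are bounded, and
\begin{equation}\label{eq:stand}
\begin{gathered}
0\preceq H\preceq\delta^2I_d,\qquad|G|\le R\delta,\qquad
\nu\,G\cdot x\ge|G|/(16\sqrt\chi)-101\nu d,\\
\nu^2\Var_\mu(f)\le R\,\mu(|\nabla f|^2),\qquad\mu(|x|>\ell/2)\le e^{-R^2}.
\end{gathered}
\end{equation}
We write $A\lesssim A'$ if $A\le R^CA'$ with $C$ absolute and independent of $C_0$
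and $K_0$. Thus $d\lesssim1$, and factors $R^C\delta$ are small.

Let $\sn=\mathcal N(0,I_d)$, $\pi=\mu\otimes\sn$ and
$\langle f\rangle=\int f\dd\sn$. The norm $\|\cdot\|$ and adjoints refer to
$L^2(\pi)$. The transition operator of \eqref{eq:chain} is $\sQ=\sG\sO\sF$, where
\begin{gather*}
\sG f=f(x-G,w-G/\lambda),\qquad
\sO^tf=\E f\bigl(x,\eta^tw+\sqrt{1-\eta^{2t}}\,\xi'\bigr),\\
\sF^tf=e^{t\cA}f=\E f(x+t\lambda w+\sqrt{2ct}\,\xi,w),\qquad
\cA=\lambda w\cdot\nabla_x+c\Delta_x .
\end{gather*}
We also use $\sS^tf=f(x,w-tG/\lambda)$. We write
$\Gamma(f,g)=\sQ(fg)-\sQ f\,\sQ g$ and $\Gamma(f)=\Gamma(f,f)$, and define
$\Gamma_\sF$, $\Gamma_\sO$ in the same way.

Put $\omega=e^{|w|/R}$ and $\|f\|_*^2=\sup_w\omega^{-2}\mu(f(\cdot,w)^2)$. Fixed
powers of $|w|$ and factors $e^{R^C\delta|w|}$ are $\lesssim\omega$, and
$\sO^t\omega^C\lesssim\omega^C$. We repeatedly use
\begin{equation}\label{eq:tail}
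\int_{|w|>R-1}\omega^C\dd\sn\le e^{-R^2/5},\qquad
\int f(x+z-tG(x))\,\mu(\mathrm dx)\le2e^{R\delta|z|}\mu(f),
\end{equation}
for $f\ge0$ and $0\le t\le2$. The first bound follows from
$\langle e^{|w|^2/4}\rangle=2^{d/2}$, and the second from a change of variables. We
also need Bochner's identity for a vector field $A$,
\begin{equation}\label{eq:boch}
\mu(A^\top HA)+\mu\bigl(\tr(\nabla A)^2\bigr)
=\mu\bigl((G\cdot A-\operatorname{div}A)^2\bigr).
\end{equation}

A \emph{symbol} is a measurable function $\sigma(x,w)$, possibly tensor-valued, with
$|\nabla_w^j\sigma|\le(R\omega)^{C_j}$ for all $j\ge0$, where the $C_j$ are absolute.
No regularity in $x$ is required, and the letter $\sigma$ may denote different
symbols. We write $f\prec A$ if $|\pi(\sigma f)|\lesssim A$ for every symbol, with an
exponent depending on finitely many of its constants $C_j$.

The relation $f\prec A$ is preserved by any operator whose adjoint maps symbols to
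symbols. This includes multiplication by symbols, $\nabla_w$, $\sO^t$ and
\begin{equation}\label{eq:ou}
\nu^{-1}(\sO-1)=\frac{\gamma h}\nu\int_0^1\sO^t(\Delta_w-w\cdot\nabla_w)\dd t .
\end{equation}
It also includes $\sS^t$ for $|t|\le1$ and $\sG$. Indeed, with $x'=x-G(x)$ and with
$G,H$ evaluated at $x$,
\begin{equation}\label{eq:Gstar}
\sG^*\sigma(x',w)=\sigma(x,w+G/\lambda)\,
\frac{\exp\{U(x')-U(x)-w\cdot G/\lambda-|G|^2/(2\lambda^2)\}}{\det(I_d-H)} .
\end{equation}

The first lemma identifies what one step dissipates. Let
$\cD(r)=\pi(\Gamma(r))+\iota^3\|r\|_*^2$.

\begin{lemma}\label{lem:diss}
Let $\|r\|_*<\infty$ and $\bar r=e^{c\Delta_x}r$. There is $\sV(w)\ge0$ with
$\langle\omega^C\sV\rangle\lesssim\cD(r)$ such that, for all $w$ and $z$,
\[
\mu\bigl(|\nabla_x\bar r|^2+(r-\bar r)^2\bigr)\lesssim\sV(w),\qquad
\mu\bigl((r(\cdot+z,w)-r(\cdot,w))^2\bigr)\lesssim(1+|z|^2)e^{R\delta|z|}\sV(w).
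\]
Moreover, $\nu\|r-\langle r\rangle\|^2\lesssim\cD(r)$.
\end{lemma}

\begin{proof}
Let $\sV(w)=\int\Var r(x+\sqrt{2c}\,\xi,w)\,\mu(\mathrm dx)$. We have
$\Gamma(r)=\sG\sO\Gamma_\sF(r)+\sG\Gamma_\sO(\sF r)$. By \eqref{eq:Gstar},
$\sG^*1\ge1/2$ for $|w|\le2R$, and so $\sO\sG^*1\ge1/4$ for $|w|\le R$. With
\eqref{eq:tail}, this gives
$\langle\omega^C\sV\rangle+\pi(\Gamma_\sO(\sF r))\lesssim\cD(r)$.

Fix $w$. Gaussian integration by parts gives
$\mu(|\nabla_x\bar r|^2)\le\sV/(2c)$, and hence the translation bound for $\bar r$.
By Markov's inequality, some $|z_0|\le R$ satisfies
$\mu((r(\cdot+z_0)-\bar r)^2)\le2\sV$. The triangle inequality and \eqref{eq:tail}
now give $\mu((r-\bar r)^2)\lesssim\sV$, and then the translation bound for $r$. In
particular, $\|\sF r-r\|^2\lesssim\cD(r)$. The last claim follows by applying
$\pi(\Gamma_\sO(f))=\|f\|^2-\|\sO f\|^2\ge\nu\|f-\langle f\rangle\|^2$ to $f=\sF r$.
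\end{proof}

Next, we construct an operator that turns the difference $\sF-1$ into a derivative.

\begin{lemma}\label{lem:K}
There is an operator $\sK f(x,w)=\int K_w(z)f(x+z,w)\dd z$ such that
\begin{gather}
\int|\nabla_w^jK_w(z)|(1+|z|)^3e^{R\delta|z|}\dd z\lesssim\omega
\quad\text{for each fixed }j,\label{eq:K1}\\
\int K_w\dd z=1,\qquad\int zK_w\dd z=\frac\lambda2w,\qquad
\int zz^\top K_w\dd z=cI_d+\frac{\lambda^2}6ww^\top,\label{eq:K2}\\
\{\sK(\sF-1)-\cA\sF\}r^2\prec\delta^2\iota^3\|r\|_*^2 .\label{eq:K3}
\end{gather}
\end{lemma}

\begin{proof}
Let $j_0=\lceil R^2\rceil$ and $T=\lceil R^6\rceil$. The central difference formula
with $2j_0+1$ nodes has coefficients $c_0=0$ and
$c_k=(-1)^{k+1}(j_0!)^2/\{k(j_0-k)!(j_0+k)!\}$. They satisfy $|c_k|\le1$ and
$\sum c_k=0$, and
\[
\Bigl|\sum_{|k|\le j_0}c_kf(T+k)-f'(T)\Bigr|\le\sup_{|t-T|\le j_0}|f^{(2j_0+1)}(t)| .
\]
Define
\[
\sK=\sum_{|k|\le j_0}c_k\sum_{i=1}^{T+k-1}\sF^i-\cA\sum_{i=1}^{T-1}\sF^i,
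\quad\text{so that}\quad
\sK(\sF-1)-\cA\sF=\sum_{|k|\le j_0}c_k\sF^{T+k}-\cA\sF^T .
\]
The kernel of $\sK$ is a sum of $\lesssim1$ Gaussian densities and their time
derivatives, at times between $1$ and $2T$. This gives \eqref{eq:K1}. The last
identity shows that, as a power series,
$\sK=1+\cA/2+\cA^2/12+\mathcal O(\cA^3)$. Applying this to quadratic polynomials in
$x$ gives \eqref{eq:K2}.

Let $|w|\le R$ and $R^4/4\le t\le2T$. Differentiating the Gaussian density in $t$
shows that $\cA\sF^t$ has norm at most $C(|w|/\sqrt t+\sqrt d/t)\le1/e$ on
$L^1(\mu)$. Now $\cA^{2j_0+1}\sF^t=(\cA\sF^{t/(2j_0+1)})^{2j_0+1}$. So the operator
in \eqref{eq:K3} has norm at most $e^{-2R^2}$ on $L^1(\mu)$ for $|w|\le R$. For
$|w|>R$ its norm is $\lesssim\omega$, and \eqref{eq:tail} and \eqref{eq:R} complete
the proof.
\end{proof}

To state the main estimate, let
\[
\sX(x)=\nu x\min\{1,\ell/|x|\},\qquad W=G\cdot\sX+200\nu d+\mathbf1_{|x|>\ell}.
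\]
The field $\sX$ is $\nu$-Lipschitz and $|\sX|\le R^4$. By \eqref{eq:stand},
$\nu+|G|/(16\sqrt\chi)\le W\le2$.

\begin{lemma}\label{lem:inv}
Let $\|r\|_*<\infty$, $s=\sQ r^2-r^2$ and
\[
\cE=\pi(Wr^2)+\E_\pi\{r(Z_1)-r(Z_0)\}^2+\pi(|s|)+\iota^3\|r\|_*^2 .
\]
Then $|\pi((1+p/2)s)|\lesssim\epsilon\,\cE$ and $|\pi(s)|\lesssim\sqrt\epsilon\,\cE$.
\end{lemma}

\begin{proof}
By truncation and mollification, we may assume $0\ne r\in C_c^\infty$. Put $v=r^2$,
$u=\sF v$, $D_x=G\cdot\nabla_x$, $D_w=G\cdot\nabla_w$ and
$b=|G|+(\tr H)^{1/2}\lesssim\delta$. Let
\[
\cM=\cE/\nu,\qquad\cB=(1+\delta\sqrt\chi)\cE,\qquad\cI=(\cB\cE)^{1/2}.
\]
Then $\delta^2\cI=\epsilon\cE$ and $\delta^4\cB\le\cE$.

\emph{Step 1: derivatives in position.} With the convention $0/0=0$, define
\[
\mathsf e=\sum_{j=1}^3|\nabla_x^ju|^2/u+(\sqrt u-\sqrt v)^2+(\sqrt{\sS\sO u}-\sqrt u)^2 .
\]
We claim that, for $0\le t\le1$,
\begin{equation}\label{eq:strong}
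\pi(\omega^Cu)\lesssim\cM,\qquad\pi(\omega^C\mathsf e)\lesssim\cE,\qquad
\pi\bigl(\omega^Cb^2u(x-tG,w)\bigr)\lesssim\cB .
\end{equation}
The first bound follows from \eqref{eq:tail}. For the second, let
$r'=r(x+\lambda w+\sqrt{2c}\,\xi,w)$. Then $(\sqrt u-\sqrt v)^2\le\E(r'-r)^2$. If
$\mathrm{He}_j$ is the Hermite tensor of order $j$, then
$\nabla_x^ju=(2c)^{-j/2}\E[\mathrm{He}_j(\xi)(r'^2-u)]$, and hence
\[
|\nabla_x^ju|^2\le Cu\,\E\bigl[|\mathrm{He}_j(\xi)|^2(|r'|-\sqrt u)^2\bigr].
\]
Lemma~\ref{lem:diss} bounds these terms, since $\cD(r)\le\cE$. For the remaining
term, note that $\sG\sO u=\sQ v$ and
$(\sqrt{\sQ v}-\sqrt v)^2\le\E_z\{r(Z_1)-r(z)\}^2$. The difference
$\sqrt{\sG\sO u}-\sqrt{\sS\sO u}$ is an integral of $\nabla_x\sqrt{\sO u}$ along a
segment of length $|G|$, and $|\nabla_x\sqrt{\sO u}|^2\le\sO|\nabla_x\sqrt u|^2$.
The region $|w|>R$ is controlled by \eqref{eq:tail}.

For the third bound, $|G|^2\lesssim\delta\sqrt\chi\,W$ and $u\le2v+2\mathsf e$ give
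$\pi(\omega^C|G|^2u)\lesssim\cB$. Integration by parts then gives
\[
\pi(\omega^Cu\tr H)=\pi\bigl(\omega^C(|G|^2u-D_xu)\bigr)\lesssim\cB .
\]
The shift by $tG$ is handled by integrating $\nabla_x\sqrt u$ along the segment.
This proves \eqref{eq:strong}. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:wx}
u\prec\cM,\qquad b(x)\,(\nabla_x^ju)(x-tG,w)\prec\cI\qquad(1\le j\le3,\ 0\le t\le1).
\end{equation}

\emph{Step 2: derivatives in velocity.} We show that
\begin{equation}\label{eq:ww}
bD_wu\prec\cI,\qquad H\nabla_wu\prec\cI .
\end{equation}
Write $D=D_w/\lambda$, so that $\sS^t=e^{-tD}$. Taylor's formula gives
\begin{equation}\label{eq:D}
Du=(1+\tfrac12D)\{(u-\sS\sO u)+\sS(\sO-1)u\}+\tfrac12\int_0^1t(1-t)D^3\sS^tu\dd t .
\end{equation}
We first test against Gaussian bumps. For $\delta\le t\le1$ and $y\in\R^d$, let
$\zeta(w)$ be the density of $\mathcal N(y,2tI_d)$, and put
\[
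\bar\zeta(w)=\omega(w)\max_{j\le3}\sup_{|a|\le4R\delta}|\nabla^j\zeta(w+a)|,\qquad
\hat\zeta=\bar\zeta+\sO\bar\zeta+\int_0^1\sO^{t'}\bar\zeta\dd t' .
\]
Since $4R\delta/\sqrt t\le1/R$, we have
\begin{equation}\label{eq:bump}
\int\omega(y)^C\hat\zeta(w)\dd y\lesssim t^{-3/2}\omega(w)^{C+1}.
\end{equation}
Define the following functions of $x$:
\[
J=\langle\zeta\nabla_wu\rangle=\langle(w\zeta-\nabla\zeta)u\rangle,\qquad
\varrho=\langle\hat\zeta u\rangle,\qquad
I=\langle\hat\zeta\{\mathsf e+(\nu^2+|G|^6)u\}\rangle .
\]
Then $|J|\lesssim\varrho$ and $|\nabla J|^2+|\nabla\varrho|^2\lesssim\varrho I$.

Insert \eqref{eq:D} into $G\cdot J=\lambda\langle\zeta Du\rangle$ and integrate by
parts in $w$. By the Cauchy--Schwarz inequality, the term containing $u-\sS\sO u$ is
$\lesssim(\varrho\langle\hat\zeta\mathsf e\rangle)^{1/2}$. By \eqref{eq:ou}, the
term containing $\sO-1$ is $\lesssim\nu\varrho$. The last term is
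$\lesssim|G|^3\varrho$. Therefore $(G\cdot J)^2\lesssim\varrho I$.

The field $A=J/\sqrt\varrho$ thus satisfies $|\nabla A|^2+(G\cdot A)^2\lesssim I$,
and \eqref{eq:boch} gives $\mu(A^\top HA)\lesssim\mu(I)$. Convexity implies
$|HA|^2\le b^2A^\top HA$. Hence
\[
\mu\bigl(b|G\cdot J|+|HJ|\bigr)\lesssim\{\mu(b^2\varrho)\,\mu(I)\}^{1/2}.
\]
Integrate this against $\omega(y)^C\dd y$, and use \eqref{eq:bump},
\eqref{eq:strong} and $\delta^4\cB\le\cE$. For $f=bD_wu$ and $f=H\nabla_wu$, and for
every symbol $\sigma$, we obtain
\[
|\pi(f\,e^{t\Delta_w}\sigma)|\lesssim t^{-3/2}\cI,\qquad\delta\le t\le1 .
\]
For $t<\delta$, the left-hand side is $\lesssim\cB$ by \eqref{eq:strong}. Since
$\delta^3\cB\le\cI$, the claim \eqref{eq:ww} follows from
\[
\sigma=\sum_{j=0}^2\frac1{j!}e^{\Delta_w}(-\Delta_w)^j\sigma
+\int_0^1\frac{t^2}2e^{t\Delta_w}(-\Delta_w)^3\sigma\dd t .
\]

\emph{Step 3: expansion of one step.} Let $g=\sG u-u$. We expand $u(x-G,w)$ in $x$
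and then expand $\sS$ in $w$. By \eqref{eq:wx} and \eqref{eq:ww}, this gives
$g=-Du+g_1+g_2+g_3$, where
\begin{gather*}
g_1=\tfrac12D^2u-D_xu\prec\cI,\\
g_2=DD_xu+\tfrac12G^\top\nabla_x^2u\,G-\tfrac16D^3u\prec\delta\cI,\qquad
g_3\prec\delta^2\cI .
\end{gather*}
The same bounds give
\begin{equation}\label{eq:gradg}
\nabla_xg=(\sG-1)\nabla_xu-H\sG\nabla_xu
-\lambda^{-1}\{\sS(H\nabla_wu)+H(\sG-\sS)\nabla_wu\}\prec\cI .
\end{equation}
Write $\equiv$ for equality up to an error
$\lesssim\delta^2\cI+\nu\delta^2\cM\le2\epsilon\cE$. We have
$s=(\sF-1)v+g+\sG(\sO-1)u$. So by \eqref{eq:K3}, for every symbol,
\begin{equation}\label{eq:master}
\pi(\sigma\sK s)\equiv\pi\bigl(\sigma\{\cA u+\sK g+\sK\sG(\sO-1)u\}\bigr).
\end{equation}

To expand $\pi(\sK g)$, apply Taylor's formula to
$t\mapsto\int g(x+tz,w)e^{-U(x)}\dd x$. Its third derivative is
\[
\int z\cdot\nabla_xg(x,w)\;z^\top(\nabla^2e^{-U})(x-tz)\,z\dd x .
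\]
By \eqref{eq:K1}, the remainder contributes $\delta^2\pi(\sigma\cdot\nabla_xg)$,
which is $\equiv0$ by \eqref{eq:gradg}. Using \eqref{eq:K2}, we find
\[
\pi(\sK g)\equiv\pi\bigl((1+\tfrac\lambda2p+\vartheta_1)g\bigr),\qquad
\vartheta_1=\tfrac c2(|G|^2-\tr H)+\tfrac{\lambda^2}{12}(p^2-w^\top Hw).
\]
Also, $\sK^*1=\int K_w(z)e^{U(x)-U(x-z)}\dd z=1+p/2+\delta^2\sigma$. Then
\eqref{eq:Gstar} gives $\sG^*\sK^*1=1-p/2+\delta^2\sigma$.

\emph{Step 4: cancellation.} We use $(\sO-1)p=-\nu p$ and the identities
\begin{gather*}
\pi(\sigma D_wf)=\pi((p\sigma-D_w\sigma)f),\qquad
\pi(w\cdot\nabla_xu)=\pi(D_wu)=\pi(pu),\\
\pi(\Delta_xu)=\pi(D_xu)=\pi((|G|^2-\tr H)u).
\end{gather*}
One integration by parts in $x$ and \eqref{eq:wx} show that
$\pi(G^\top\nabla_x^2u\,G)\equiv0$. Since $\lambda-1$ and $c-1$ are
$\mathcal O(\nu)$ and $\nu\le6\delta$, we obtain
\begin{align*}
\pi(\cA u)&\equiv\lambda\pi(D_wu)+\pi(D_xu),\\
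\pi(g)&\equiv-\lambda^{-1}\pi(D_wu)-\pi(D_xu)+\tfrac12\pi(pD_wu)+\pi(pD_xu)
-\tfrac16\pi((p^2-|G|^2)D_wu),\\
\tfrac\lambda2\pi(pg)&\equiv-\tfrac12\pi(pD_wu)-\tfrac12\pi(pD_xu)
+\tfrac14\pi((p^2-|G|^2)D_wu),\\
\pi(\vartheta_1g)&\equiv-\tfrac12\pi((|G|^2-\tr H)D_wu)
-\tfrac1{12}\pi((p^2-w^\top Hw)D_wu),
\end{align*}
and $\pi(\sK\sG(\sO-1)u)\equiv\tfrac\nu2\pi(D_wu)$. The total coefficient of
$\pi(D_wu)$ is $\lambda-\lambda^{-1}+\nu/2=\mathcal O(\nu^2)$, so this term is
$\equiv0$. Taking $\sigma=1$ in \eqref{eq:master} leaves
\[
\pi(\sK s)\equiv\tfrac12\pi(pD_xu)-\tfrac12\pi((|G|^2-\tr H)D_wu)
+\tfrac1{12}\pi((w^\top Hw-|G|^2)D_wu).
\]
The operator $\cH=w\cdot\nabla_x-D_w$ is antisymmetric, with
$\cH p=w^\top Hw-|G|^2$ and $\cH|G|^2=2w^\top HG$. After integration by parts, the
first two terms sum to $-\tfrac14\pi(u\,\cH|G|^2)$. The third equals
$\tfrac1{12}\pi(u\,\cH(p^2/2-|G|^2))$. Therefore
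\[
\pi(\sK s)\equiv\pi(\vartheta\,\cH u),\qquad\vartheta=|G|^2/3-p^2/24 .
\]

Now test \eqref{eq:master} with $\vartheta=\delta^2\sigma$. Integrating the
Laplacian by parts once gives
$\pi(\vartheta\cA u)\equiv\pi(\vartheta\,w\cdot\nabla_xu)$. By \eqref{eq:K1} and
\eqref{eq:K2}, $\pi(\vartheta(\sK-1)g)=\delta^2\pi(\sigma\cdot\nabla_xg)\equiv0$.
Moreover, $\pi(\vartheta g)\equiv-\pi(\vartheta D_wu)$, and the term containing
$\sO-1$ is $\lesssim\nu\delta^2\cM$. Hence
$\pi(\vartheta\sK s)\equiv\pi(\vartheta\,\cH u)$ as well, and so
$\pi((1-\vartheta)\sK s)\equiv0$.

Finally, $\sK^*(1-\vartheta)=1+p/2+\delta^2\sigma$ and
$\pi(\omega^C|s|)\lesssim\cE$, which proves the first assertion. The second follows
because $|p|\lesssim\delta\omega$ and $\delta\le\sqrt\epsilon$.
\end{proof}

Let $\pi'$ be the signed measure $(1+p/2)\pi$. Its position marginal is $\mu$.

\begin{lemma}\label{lem:decay}
There is an integer $N\lesssim1/\nu$ such that, for $0\le f\le1$ and $n\ge0$,
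\[
\|\sQ^nf-\pi(\sQ^nf)\|\le2\cdot4^{-\lfloor n/N\rfloor}\|f\|+C\iota,\qquad
|\pi'(\sQ^nf-f)|\lesssim\epsilon(\|f\|+n\iota).
\]
\end{lemma}

\begin{proof}
Let $N=\lceil B/\nu\rceil$, where $B$ is a power of $R$ that will be fixed in Step~4.
Until then, we display the dependence on $B$. Let $|\phi_0|\le1$,
$\phi_k=\sQ^k\phi_0$ and $a=\|\phi_0\|+\iota$. By \eqref{eq:R}, tail terms of size
$R^CN\iota^3/\nu$ are at most $a^2$.

\emph{Step 1: a bilinear estimate.} For a sequence $\psi=(\psi_0,\dots,\psi_n)$, put
\[
\cF(\psi)=\|\psi_0\|^2+\|\psi_n\|^2+\sum_{k<n}\Bigl\{
\pi\bigl(W\psi_k^2+W^{-1}(\sQ\psi_k-\psi_{k+1})^2\bigr)+\cD(\psi_k)\Bigr\}.
\]
Apply Lemma~\ref{lem:inv} to $r=(\sum_{k<n}\psi_k^2)^{1/2}$. We have
$\cE\le C\cF(\psi)$, because
\begin{gather*}
s=\psi_n^2-\psi_0^2+\sum_{k<n}\{\Gamma(\psi_k)+(\sQ\psi_k)^2-\psi_{k+1}^2\},\\
|r(Z_1)-r(Z_0)|\le\Bigl(\sum_{k<n}\{\psi_k(Z_1)-\psi_{k+1}(Z_0)\}^2\Bigr)^{1/2}
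+|\psi_0(Z_0)|+|\psi_n(Z_0)| .
\end{gather*}
Since $\cF^{1/2}$ is a norm, polarization gives
\begin{equation}\label{eq:bil}
\Bigl|\sum_{k<n}\pi'\bigl((\sQ-1)(\psi_k\psi_k')\bigr)\Bigr|
\lesssim\epsilon\{\cF(\psi)\cF(\psi')\}^{1/2}.
\end{equation}
The same holds with $\pi$ and $\sqrt\epsilon$ in place of $\pi'$ and $\epsilon$.

\emph{Step 2: stability.} For $n\le N+1$, let
\[
\cF_0=a^2+\|\phi_n\|^2+\sum_{k<n}\{\nu\|\phi_k\|^2+\pi(\Gamma(\phi_k))\}.
\]
We first show that $\cF(\phi)\lesssim\cF_0$. Let $\Psi=w\cdot\sX(x)$. Since
\[
\Psi(Z_1)-\Psi(Z_0)=(w_1-w_0)\cdot\sX(x_0)+w_1\cdot\{\sX(x_1)-\sX(x_0)\},
\]
we have
$|\sQ\Psi-\Psi+\eta\lambda^{-1}G\cdot\sX|+\Gamma(\Psi)\lesssim\nu\omega$. Put
$\Delta_k=\phi_k(Z_1)-\phi_{k+1}(Z_0)$. Then
\begin{align*}
\sQ(\phi_k\Psi)-\phi_{k+1}\Psi&=\phi_{k+1}(\sQ\Psi-\Psi)+\Gamma(\phi_k,\Psi),\\
\Gamma(\phi_k\Psi)&\le2\E_z[\Delta_k^2\Psi(Z_1)^2]+2\phi_{k+1}^2\Gamma(\Psi),\\
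\sQ(\phi_k^2\Psi)-\phi_{k+1}^2\Psi&=\phi_{k+1}^2(\sQ\Psi-\Psi)
+2\phi_{k+1}\Gamma(\phi_k,\Psi)+\E_z[\Delta_k^2\Psi(Z_1)] .
\end{align*}
As $|\phi_k|\le1$, velocities larger than $R$ contribute only tail terms. Since
$|G\cdot\sX|\lesssim W$, the first two lines give
$\cF(\phi\Psi)\lesssim\cF(\phi)+a^2$. Sum the third line over $k$, and apply
\eqref{eq:bil} to $\phi$ and $\phi\Psi$. This gives
\[
\sum_{k<n}\pi(\phi_{k+1}^2\,G\cdot\sX)\lesssim\cF_0+\sqrt\epsilon\,\cF(\phi).
\]
The indicator in $W$ contributes a tail term by \eqref{eq:stand}. Hence
$\cF(\phi)\lesssim\cF_0+\sqrt\epsilon\,\cF(\phi)$, and so $\cF(\phi)\lesssim\cF_0$.

Let $A_*=\max_{n\le N+1}\{\|\phi_n\|^2+\sum_{k<n}\pi(\Gamma(\phi_k))\}$. Taking
$\psi=\psi'=\phi$ in \eqref{eq:bil} gives
$A_*\le a^2+R^C\sqrt\epsilon\,B(A_*+a^2)$. For large $K_0$ we conclude that
\begin{equation}\label{eq:stab}
A_*\le2a^2,\qquad\cF(\phi)\lesssim Ba^2,\qquad
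|\pi'(\phi_n-\phi_0)|\lesssim\epsilon Ba\quad(n\le N).
\end{equation}
The last bound is \eqref{eq:bil} with $\psi'=1$. Here $\cF(1)\lesssim B$, because
$\pi(G\cdot\sX)=\pi(\operatorname{div}\sX)\le\nu d$.

\emph{Step 3: a space-time Poincar\'e inequality.} Let $\sL=G\cdot\nabla-\Delta$ on
$L^2(\mu)$. Put $\rho_k=\langle\phi_k\rangle-\pi(\phi_k)$ for $1\le k\le N$, and
$\rho_k=0$ for the other $k\in\mathbb Z$. Write $\|\cdot\|_{\mathbb Z}$ for the norm
of $\ell^2(\mathbb Z;L^2(\pi))$, and $S=\|\rho\|_{\mathbb Z}$. Recall that
\[
\mu\bigl(\rho_k\,\sL(1+\sL)^{-1}\rho_k\bigr)=\inf_f\mu\bigl((\rho_k-f)^2+|\nabla f|^2\bigr).
\]
Lemma~\ref{lem:diss} and \eqref{eq:stab} therefore give
\begin{equation}\label{eq:micro}
\nu\sum_{k\le N}\|\phi_k-\langle\phi_k\rangle\|^2\lesssim a^2,\qquad
\|\sL^{1/2}(1+\sL)^{-1/2}\rho\|_{\mathbb Z}\lesssim a .
\end{equation}
Let $q$ be the square-summable solution with $\mu(q_k)=0$ of
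\[
\sL q_k-\ddot q_k=(1+\sL)^{-1}\rho_k,\qquad
\dot q_k=q_{k+1}-q_k,\quad\ddot q_k=\dot q_k-\dot q_{k-1}.
\]
We use Fourier series in $k$, the spectral theorem for $\sL$, the spectral gap in
\eqref{eq:stand}, and \eqref{eq:micro}. They give
\begin{gather*}
\|\sL q\|_{\mathbb Z}+\|\nabla\dot q\|_{\mathbb Z}+\|\ddot q\|_{\mathbb Z}
+\nu\|\nabla q\|_{\mathbb Z}+\nu\|\dot q\|_{\mathbb Z}\lesssim S,\\
\|\nabla\sL q\|_{\mathbb Z}+\|\sL\dot q\|_{\mathbb Z}
+\|\rho-(1+\sL)^{-1}\rho\|_{\mathbb Z}\lesssim a .
\end{gather*}
By \eqref{eq:boch} and $\sL\nabla q=\nabla\sL q-H\nabla q$, we also have
\[
\|\nabla^2q\|_{\mathbb Z}+\|G\cdot\nabla q\|_{\mathbb Z}\lesssim S,\qquad
\|\nabla^3q\|_{\mathbb Z}+\|\nabla^2\dot q\|_{\mathbb Z}\lesssim a+\delta S .
\]

Take $\psi_k=w\cdot f_k+f_k'$, where $f_k=\nabla q_{k+1}$ and $f_k'=-\dot q_k$. If
$Z_0=(x,w)$, then
\begin{align*}
\psi_k(Z_1)-\psi_{k+1}(Z_0)={}&\sqrt{1-\eta^2}\,\xi_1'\cdot f_k(x)
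-(\nu w+\eta G/\lambda)\cdot f_k(x)\\
&+w_1\cdot\{f_k(x_1)-f_k(x)\}+f_k'(x_1)-f_k'(x)-\dot\psi_k(Z_0).
\end{align*}
The first term is conditionally centred. Using \eqref{eq:tail} for the increments,
and $\sup_k\|\psi_k\|^2\le2\|\psi\|_{\mathbb Z}\|\dot\psi\|_{\mathbb Z}$, we obtain
\begin{equation}\label{eq:psi}
\sum_k\|\sQ\psi_k-\psi_{k+1}\|^2\lesssim S^2,\qquad
\sup_k\|\psi_k\|^2+\sum_k\cD(\psi_k)\lesssim S^2/\nu .
\end{equation}

Let $0\le\tau(x)\le1$ be $\nu$-Lipschitz, equal to $1$ for $|x|\le\ell/2$ and to $0$
for $|x|\ge\ell$. The same calculation gives \eqref{eq:psi} for $\tau\psi$.
Integration by parts shows that
$\mu(f^2G\cdot\sX)\lesssim\nu\|f\|^2+\|f\|\|\nabla f\|$ for functions $f$ of $x$.
Hence $\cF(\tau\psi)\lesssim S^2/\nu$. Apply \eqref{eq:bil} to $\phi$ and
$\tau\psi$. The remainder is controlled by $|\phi_k|\le1$ and
$\pi(\omega^C(1-\tau)|\psi_k|)\lesssim e^{-R^2/2}\|\psi_k\|$. As $\epsilon B\le1$,
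we get
\[
\Bigl|\sum_{k<N}\pi\bigl((\sQ-1)(\phi_k\psi_k)\bigr)\Bigr|\lesssim aS/\sqrt\nu .
\]
Now write $\sQ(\phi_k\psi_k)=\Gamma(\phi_k,\psi_k)+\phi_{k+1}\sQ\psi_k$ and sum by
parts. By \eqref{eq:stab} and \eqref{eq:psi},
\begin{equation}\label{eq:pair}
\Bigl|\sum_{k<N}\pi\bigl(\phi_{k+1}(\sQ\psi_k-\psi_{k+1})\bigr)\Bigr|
\lesssim aS/\sqrt\nu .
\end{equation}

It remains to compute the velocity average of $\sQ\psi_k-\psi_{k+1}$. For
$w\sim\sn$, there is a standard Gaussian vector $\tilde w$ such that
$w_1=\tilde w-\eta G/\lambda$ and
$x_1=x+\lambda\tilde w+\sqrt{2c}\,\xi_1-(1+\eta)G$. Gaussian integration by parts
gives
\[
\langle\sQ\psi_k-\psi_{k+1}\rangle
=\E\bigl[\lambda\Delta q_{k+1}(x_1)-\eta\lambda^{-1}G(x)\cdot\nabla q_{k+1}(x_1)
-\dot q_k(x_1)\bigr]+\dot q_{k+1}(x).
\]
Expand the first two terms to first order in $x_1-x$, and the third to second order,
using $\E x_1-x=-(1+\eta)G$. The leading part is $-\sL q_{k+1}+\ddot q_{k+1}$. By the
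bounds on $q$, the expression equals $-\rho_{k+1}+e_k$ with
$\|e\|_{\mathbb Z}\lesssim a+\delta S$.

In \eqref{eq:pair}, the part $\phi_{k+1}-\langle\phi_{k+1}\rangle$ contributes
$\lesssim aS/\sqrt\nu$, by \eqref{eq:micro} and \eqref{eq:psi}. Therefore
\[
S^2\lesssim aS/\sqrt\nu+\sqrt N\,a(a+\delta S).
\]
Since $\delta B\le1$, this gives $S^2\lesssim a^2/\nu$.

\emph{Step 4: iteration.} By Step~3 and \eqref{eq:micro}, some $1\le k\le N$
satisfies $\|\phi_k-\pi(\phi_k)\|^2\le R^Ca^2/B$, where $C$ does not depend on $B$.
We fix $B=64R^C$ and then fix $K_0$.

Let $\mathsf s_n=\|\sQ^nf-\pi(\sQ^nf)\|$. All the centred functions here are bounded
by $1$. Apply the preceding bound to $\phi_0=\sQ^{jN}f-\pi(\sQ^{jN}f)$, and then
apply \eqref{eq:stab} starting from $\phi_k-\pi(\phi_k)$. This gives
\[
\mathsf s_{(j+1)N}\le\mathsf s_{jN}/4+3\iota,\qquad
\mathsf s_{jN+i}\le2(\mathsf s_{jN}+\iota)\quad(0\le i\le N),
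\]
which implies the first assertion. The second follows by summing the last bound in
\eqref{eq:stab} over the blocks.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
We may assume that the right-hand side of \eqref{eq:tv} is at most $1$. Then
$\gamma h$ is small and $d\log(1/\nu)\le d\log(2n)\le2\Lambda$. Take
$R^2=C_1\Lambda$ with a large absolute constant $C_1$. Condition \eqref{eq:R} holds
if $K$ is large in terms of $C_1$.

\emph{Truncation.} Let $\tilde U(x)=\inf_y\{U(y)+R\delta|x-y|\}$, with gradient
$\tilde G$ and Gibbs measure $\tilde\mu$. This function is convex,
$0\le\tilde U\le U$, and $\tilde G$ is $\delta^2$-Lipschitz with
$|\tilde G|\le R\delta$. The two potentials agree on the open set
$\Omega=\{|G|<R\delta\}=\{|\tilde G|<R\delta\}$. Smoothness gives
\[
\tilde\mu(e^{z\cdot\tilde G})\le e^{\delta^2|z|^2/2}\,
\tilde\mu\bigl(e^{\tilde U-\tilde U(\cdot-z)}\bigr)=e^{\delta^2|z|^2/2}.
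\]
Averaging over $z\sim\mathcal N(0,I_d/(2\delta^2))$ gives
$\tilde\mu(e^{|\tilde G|^2/(4\delta^2)})\le2^{d/2}$. Since $\mu\ge\tilde\mu$ on
$\Omega$, we obtain $\TV(\mu,\tilde\mu)\le\tilde\mu(\Omega^c)\le\iota^2$.

Log-concave measures within total variation distance $1/2$ have the same Poincar\'e
constant up to an absolute factor \citep[Section~5]{milman}. So the constant of
$\tilde\mu$ is at most $C/\nu^2$. Consequently, $|x|$ deviates from its median by $t$
with $\tilde\mu$-probability at most $Ce^{-\nu t/C}$ \citep[Section~4.4]{bgl}, and
this median is at most $C\sqrt d/\nu$. Finally, \eqref{eq:geom} holds for $\tilde U$,
because $\tilde U\le100d$ on the ball in Lemma~\ref{lem:geom}.

It follows that narrow mollifications of $\tilde U$ satisfy \eqref{eq:stand}. They
converge to $\tilde U$ uniformly together with their gradients, so their Gibbs
measures and transition kernels converge in total variation. Thus
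Lemma~\ref{lem:decay} holds for $\tilde U$. In the rest of the proof, $\pi$ and $\sQ$
refer to $\tilde U$.

\emph{The first step.} Let $w_0\sim\mathcal N(\bar w,\varsigma I_d)$, where
$0\le\varsigma\le3\sqrt\nu$ and $U(x_0)+|\bar w|^2\le C\Lambda$. Since
$|G|^2\le2\delta^2U$, this includes the initialization in Lemma~\ref{lem:rep}, and
$x_0\in\Omega$. The vector $w_1$ is Gaussian with coordinate variance in
$[\nu,4\sqrt\nu\,]$. Given $w_1$, the vector $x_1$ is Gaussian with covariance
$2cI_d$. Gaussians maximize entropy at given covariance, so
$\int e^{-\tilde U}\le2\int e^{-U}\le(C/\nu)^d$. Let $M$ be the $L^2(\pi)$ norm of
the density of $Z_1$ with respect to $\pi$. Using
$U(x_1)\le2U(x_0)+\delta^2|x_1-x_0|^2$, we get
\[
M^2\le(C/\nu)^{2d}\,\E e^{U(x_1)+|w_1|^2/2}\le e^{C\Lambda},
\]
where $C$ does not depend on $C_1$.

\emph{Conclusion.} For $0\le f\le1$, the chain with potential $\tilde U$ satisfies
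\[
|\E f(Z_{k+1})-\pi'(f)|\le(M+1)\|\sQ^kf-\pi(\sQ^kf)\|+|\pi'(\sQ^kf-f)| .
\]
First take $f=\mathbf1_{\Omega^c}(x)$, for which $\|f\|\le\iota$. By
Lemma~\ref{lem:decay}, the chain leaves $\Omega$ by time $n$ with probability at most
$CMn^2\iota$. Until then it coincides with the chain for $U$. Next, take an arbitrary
$0\le f\le1$ depending only on $x$. This gives
\[
\TV(\Law(x_n),\mu)\le R^C\epsilon+CM\bigl(4^{-\lfloor(n-1)/N\rfloor}+n^2\iota\bigr).
\]
If $C_1$ and then $K$ are large, the second term is at most
$e^{-2\Lambda}\le n^{-2}\le16Lh^2$. With Lemma~\ref{lem:rep}, this proves
\eqref{eq:tv}, and \eqref{eq:cost} follows by substitution.

For later use, note that the first bound in Lemma~\ref{lem:decay} applies to
functions of $(x,w)$. So for any two initializations as above,
\begin{equation}\label{eq:doeblin}
\TV\bigl(\Law(Z_n),\Law(Z_n')\bigr)\le2e^{-2\Lambda}\le1/2,
\end{equation}
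provided that the right-hand side of \eqref{eq:tv} is at most $1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:w2}}

We now use the original strongly convex potential, without truncation. Put
$P=\lambda w$, $X=x-P$ and $\mathsf z=\nu x+\eta P$, and let
\[
\cV=2U(X)+|P|^2/2+|\mathsf z|^2/2 .
\]
This is an energy of the kind used for Nesterov's method and in
\citet[Theorem~4]{sharma}. In that theorem, the noise contributes an additive term of
order $d\sqrt\kappa$. We use \eqref{eq:geom} to reduce this to order $d$.

\begin{lemma}\label{lem:lyap}
Under the hypotheses of Theorem~\ref{thm:w2}, there is an absolute constant
$C_2\ge1$ such that $\sQ^n\cV\le e^{-\nu n/C_2}\cV+C_2d$ for all $n\ge0$.
\end{lemma}

\begin{proof}
Without noise, one step maps $(X,P,\mathsf z)$ to
$(x-G,\,\eta(P-G),\,\mathsf z-G)$, where $G=G(x)$. The noise added to $X$ is
$\sqrt{2c}\,\xi$. The noises added to $P$ and $\mathsf z$ are centred, with
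coordinate variance at most $4\nu$. Smoothness and convexity give
$U(x-G)\le U(x)-\tfrac34|G|^2$ and $U(x)\le U(X)+G\cdot P$. Hence
\begin{align*}
U(x-G)+\tfrac12\eta^2|P-G|^2&\le U(X)+\tfrac12|P|^2-\tfrac\nu4|P|^2,\\
U(x-G)+\tfrac12|\mathsf z-G|^2&\le\eta U(X)+\tfrac12|\mathsf z|^2-\nu\{G\cdot x-U(x)\}.
\end{align*}
Strong convexity and $U(0)\le100d$ imply $\cV\le C(U(X)+|P|^2+d)$. Adding the two
inequalities and using \eqref{eq:geom}, we obtain
\begin{equation}\label{eq:drift}
\sQ\cV\le(1-\nu/C)\cV+C\nu d-|G|/(16\sqrt\chi)+2\mathfrak h(x),
\end{equation}
where
\[
\mathfrak h(x)=\E U(x-G+\sqrt{2c}\,\xi)-U(x-G)
=c\int_0^1\E\tr H(x-G+\sqrt{2ct}\,\xi)\dd t\le d\delta^2 .
\]
Let $R$ be a large absolute multiple of $\Theta$, and let $k=\lceil R^4\rceil$. For
large $K$, the number $\delta$ is smaller than any fixed power of $1/R$. In
particular, the first $k$ values of $\mathfrak h$ sum to at most $1$. It therefore
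suffices to show that
\begin{equation}\label{eq:heat}
\E\,\mathfrak h(x_n)\le\E|G(x_n)|/(32\sqrt\chi)+C\nu^2,\qquad n\ge k .
\end{equation}

Condition on $Z_{n-k}$, and let $\bar x_j$ be the noiseless trajectory from this
state. The differences $x_j-\bar x_j$ follow \eqref{eq:chain} with zero force and
zero initial state, but with $\xi_{j+1}$ replaced by $\xi_{j+1}-e_j$. Here $e_j$ is
determined by the past, and $|e_j|\le2k\delta^2\max_{i\le j}|x_i-\bar x_i|$.

Consider the event that the $k$ modified position noises and the $k$ velocity noises
all have norm at most $R$. On this event $|e_j|\le R^C\delta^2$, so their joint
density is within a factor $2$ of the standard Gaussian density. The event has
probability at least $1-\nu^2$ under both laws. Consequently, there is
$y=\bar x_n+\sigma_0\xi''$, with $\xi''$ standard Gaussian and
$R^2\le\sigma_0\le2R^2$, such that
\[
\E\,\mathfrak h(x_n)\le2\E\,\mathfrak h(y)+\nu^2,\qquad
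\E\min\{|G(y)|,1\}\le2\E|G(x_n)|+\nu^2 .
\]
If $|G(\bar x_n)|\ge1/2$, the second inequality gives $\E|G(x_n)|\ge1/12$. Then
\eqref{eq:heat} follows from $\mathfrak h\le d\delta^2$.

Otherwise, $|G|\le1$ within distance $2\sigma_0R$ of $\bar x_n$. For
$|\xi|,|\xi''|\le R$, the map $y\mapsto y-G(y)+\sqrt{2ct}\,\xi$ moves $y$ by at most
$2R$ and has Jacobian at least $1/2$. Such a move changes the density of $y$ by a
factor of at most $e^4$. Therefore
\[
\E\,\mathfrak h(y)\le C\,\E\tr H(y)+\nu^2
=\frac C{\sigma_0}\E[\xi''\cdot G(y)]+\nu^2
\le\frac CR\,\E\min\{|G(y)|,1\}+C\nu^2 .
\]
Since $R$ exceeds a large multiple of $\sqrt\chi$, this proves \eqref{eq:heat}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:w2}]
We have $U(x)+|w|^2+\nu^2|x|^2\le C\cV$. Apply \eqref{eq:doeblin} with $\Lambda$ a
large absolute power of $\Theta$. For large $K$, this gives an integer
$N_0\le\Theta^C/(\gamma h)$ with two properties. First,
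$\sQ^{N_0}\cV\le\cV/2+C_2d$, by Lemma~\ref{lem:lyap}. Second, the laws after $N_0$
steps from $z$ and $z'$ are within total variation distance $1/2$ whenever
\[
\Sigma(z,z'):=\{\cV(z)+\cV(z')\}/(8C_2d)\le1 .
\]
Following \citet{hm}, put $\mathsf d=\mathbf1_{z\ne z'}(1+\Sigma)$. Couple the
endpoints of each block of $N_0$ steps maximally, and keep the chains together once
they meet. After one block, the mean of $\mathsf d$ is at most $3/4+\Sigma/2$ if
$\Sigma\le1$, and at most $5/4+\Sigma/2$ otherwise. Both bounds are at most
$\frac78(1+\Sigma)$. Using Lemma~\ref{lem:lyap} within the blocks, we obtain, for
large $K$,
\begin{equation}\label{eq:harris}
\E\,\mathsf d(Z_n,Z_n')\le Ce^{-2\beta n}\,\E\,\mathsf d(Z_0,Z_0').
\end{equation}

Hence \eqref{eq:chain} has a unique invariant law, and $\cV$ has mean at most $C_2d$
under it. Let $\mu_h$ be its position marginal. The initialization in
Lemma~\ref{lem:rep} satisfies $\E\cV(Z_0)\le C(E_0+d)$, so
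\[
\TV(\Law(x_n),\mu_h)\le C(1+E_0)e^{-2\beta n}.
\]
The rate $2\beta$ can be replaced here by $1/(CN_0)$. Combine this bound with
Theorem~\ref{thm:tv}, for $E_0=0$ and $n=\lceil C\Theta N_0\rceil$. Since
$\chi h^2L\le1$, we get $\TV(\mu_h,\mu)\le\Theta^CLh^2$. This proves
\eqref{eq:unif}.

We return to the original coordinates, and let $C_\ast$ denote constants as in the
statement. By \eqref{eq:harris} and Lemma~\ref{lem:rep}, the position paths of
\eqref{eq:ns} from $z$ and $z'$ can be coupled so that
\[
(\E|Y_n-Y_n'|^2)^{1/2}\le C_\ast(1+|z|+|z'|)e^{-\beta n}.
\]
The velocities are determined by these paths. Indeed, eliminating $\xi_{n+1}$ from
\eqref{eq:ns} gives
\[
hV_{n+1}=-\frac{\theta_1}{\theta_0}hV_n
+\Bigl(\eta+\frac{\theta_1}{\theta_0}\Bigr)(Y_{n+1}-Y_n)
-\alpha\{(1+\eta)\nabla U(Y_{n+1})-\eta\nabla U(Y_n)\}.
\]
Here $|\theta_1/\theta_0|=1-\nu/\theta_0\le e^{-\gamma h}\le e^{-2\beta}$. So
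$V_n-V_n'$ satisfies the same bound as $Y_n-Y_n'$.

Averaging $z'$ over one step from $z$ shows that the laws of $(Y_n,V_n)$ form a
Cauchy sequence in $\cW_2$. The limit $\Pi_U$ does not depend on $z$. It is the unique
invariant law, because the update is Lipschitz. Moreover,
\[
\cW_2\bigl(\Law_z(Y_n,V_n),\Pi_U\bigr)\le C_\ast(1+|z|)e^{-\beta n}.
\]
In particular, the mean of $\Pi_U$ has norm at most $C_\ast$. By \eqref{eq:ns}, the
trace of its covariance is at least $2dh\theta_0^2/\gamma$. Therefore
$1+|z|\le C_\ast\cW_2(\delta_z,\Pi_U)$, and \eqref{eq:w2} follows.
\end{proof}

\end{document}
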